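# A Pairwise Decomposition of Exponential Weights: Incompressibility and Recurrence in Harmonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legacci, Mertikopoulos and Pradelski proved that the harmonic games are exactly the finite games that are incompressible for the Shahshahani metric, and that the continuous-time exponential weights dynamics are Poincaré recurrent in these games. We obtain both statements from a single one-variable derivative. The dynamics split into exchanges of probability between two actions of one player. Each exchange has a fixed direction, so its divergence is a derivative along a line. Summing these derivatives gives the equivalence. It also shows that, in harmonic games, the dynamics preserve ordinary Lebesgue measure on the strategy space. Since this space is bounded, recurrence follows without Riemannian volumes, score variables or a constant of motion.

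## 1. Introduction

A basic question about learning in games is whether players who adapt to their payoffs ever settle down. For the exponential weights (EW) dynamics, the answer depends on how their interests are related. In potential games [14], play climbs a common objective [10]. In two-player zero-sum games with a fully mixed equilibrium, almost every trajectory keeps coming back near its initial state [13, 15].

Candogan et al. [4] showed that every finite game is the sum of a potential game and a *harmonic* game, which raises the question of how learning behaves in the second class. The main theorem of Legacci, Mertikopoulos and Pradelski [11, Theorems 2 and 4] answers it:

> *The harmonic games are precisely the Shahshahani-incompressible games, and the EW dynamics are Poincaré recurrent in all of them.*

We know of two proofs of recurrence. Both end with the theorems of Liouville and Poincaré, and both must work to obtain an invariant measure of finite mass. The original proof [11] computes a Riemannian divergence in reduced coordinates, and then shows that the Shahshahani volume is finite through Akin's isometry with part of a sphere [2]. The later proof of Legacci et al. [12] uses score variables, where the invariant volume is infinite. It confines the orbits with a constant of motion and then carries the conclusion back to strategies.

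**Our contributions.** We give a proof that needs neither device. Let $v^\sharp$ be the vector field of the dynamics, $P$ the product of all action probabilities, and $H$ the total gain from all unilateral deviations. A game is harmonic when $H$ vanishes. Differentiating along one pair of actions at a time, we find

$$\nabla\cdot\big(P^{s-1}v^\sharp\big)=s\,P^{s-1}H\qquad\text{for every } s\in\mathbb R .$$

The two halves of the theorem correspond to two values of $s$:

1. For $s=1/2$, the weight $P^{s-1}$ is the Shahshahani density, so *harmonic and incompressible games coincide*.
2. For $s=1$, there is no weight. In a harmonic game the flow therefore preserves Lebesgue measure on a bounded polytope, so *it is recurrent*.

| | Proof in [11] | Proof in [12] | This proof |
|---|---|---|---|
| Invariant measure | Shahshahani volume | Lebesgue measure on scores | Lebesgue measure on strategies |
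| Source of finiteness | isometry with part of a sphere | confinement by a constant of motion | the polytope is bounded |
| Auxiliary space | sphere | score space | none |
| Gives the equivalence | yes, by computing two separate divergence terms | no | yes, by the same derivative |

The only dynamical tools we use are the theorems of Liouville and Poincaré, recalled with proofs in Appendix A. For completeness, we also prove the remaining theorems of [11], on decomposition and on the constant of motion. Neither is used for the equivalence or for recurrence.

**Related work.** The pairwise form of the replicator equation is familiar from the imitation models of Helbing [7] and Schlag [16]. Several cases of the identity above are also known. The case $s=0$ is the infinite invariant volume of Eshel and Akin [5]; see also [8, 10]. The case $s=1/2$ is Proposition D.1 of [11]. The case $s=1$ occurs as an intermediate term in the proof of that proposition, but no dynamical conclusion is drawn from it there. Any one case yields the others through the formula $\frac{d}{dt}\log P=H$. That formula, and the passage from pure to mixed profiles in (2) below, are also in [11].

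Hofbauer and Imhof [9] studied invariant densities that are products of powers of the probabilities, for a stochastic single-population model. Griffin [6] discusses the preservation of Euclidean volume in standard rock–paper–scissors. Our contribution is the pairwise derivation of the identity, together with the observation that its Euclidean case alone proves recurrence in all harmonic games. We have not found this argument in the literature.

## 2. Preliminaries

### 2.1. Finite games

A finite game $\Gamma$ has players $i=1,\dots,N$, action sets $\mathcal A_i=\{0,\dots,m_i\}$, and payoffs $u_i\colon\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. We write $\alpha,\beta$ for actions and $a,b$ for action profiles.

The strategy space is $\mathcal X=\prod_i\Delta(\mathcal A_i)$. Its relative interior is $\mathcal X^\circ$, and its vertices are identified with $\mathcal A$. Under $x\in\mathcal X$, the profile $a$ has probability $x_a=\prod_i x_{ia_i}$, and functions on $\mathcal A$ extend to $\mathcal X$ by taking expectations. We set

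$$v_{i\alpha}(x)=u_i(\alpha;x_{-i}),\qquad\text{so that}\qquad u_i(x)=\sum_\alpha x_{i\alpha}v_{i\alpha}(x).$$

Note that $v_{i\alpha}$ does not depend on $x_i$.

Two games are *strategically equivalent* if each unilateral deviation changes the deviator's payoff by the same amount in both. Games with the same players and actions are added by adding their payoffs.

### 2.2. Potential and harmonic games

A game is *potential* if it is strategically equivalent to a game in which all players have the same payoff function $\phi$, called a potential. To define harmonic games, let

$$H(x)=\sum_i\sum_{\beta\in\mathcal A_i}\big[v_{i\beta}(x)-u_i(x)\big].\tag{1}$$

The game is *harmonic* if $H(a)=0$ for every $a\in\mathcal A$ [4].

Each term of (1) is the expectation of its values at pure profiles, so $H(x)=\sum_a x_aH(a)$. Moreover, $H$ is continuous and $\mathcal X^\circ$ is dense in $\mathcal X$. Hence

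$$\Gamma\text{ is harmonic}\iff H=0\text{ on }\mathcal X^\circ.\tag{2}$$

## 3. Learning with exponential weights

Under exponential weights, each action accumulates its payoff as a score and is played with probability proportional to the exponential of that score:

$$\dot y_{i\alpha}=v_{i\alpha}(x),\qquad x_{i\alpha}=\frac{\exp y_{i\alpha}}{\sum_\beta\exp y_{i\beta}}.\tag{EW}$$

Differentiating $\log x_{i\alpha}$ gives the replicator dynamics [18]:

$$\dot x_{i\alpha}=v^\sharp_{i\alpha}(x):=x_{i\alpha}\big[v_{i\alpha}(x)-u_i(x)\big].\tag{RD}$$

The field $v^\sharp$ is smooth and tangent to $\mathcal X^\circ$. The rates $\dot x_{i\alpha}/x_{i\alpha}$ are bounded, so an interior solution stays in a compact subset of $\mathcal X^\circ$ on each bounded time interval. Thus (RD) defines a flow on $\mathcal X^\circ$ for all $t\in\mathbb R$.

## 4. The pairwise geometry of exponential weights

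### 4.1. Incompressible games

Dropping the coordinates $x_{i0}$ identifies $\mathcal X^\circ$ affinely with a bounded open subset of $\mathbb R^d$, where $d=\sum_i m_i$. Partial derivatives, Lebesgue measure $dx$ and the Euclidean divergence $\nabla\cdot$ all refer to these coordinates.

The *Shahshahani metric* [17] is $\langle z,z'\rangle_x=\sum_i\sum_{\alpha\in\mathcal A_i}z_{i\alpha}z'_{i\alpha}/x_{i\alpha}$. Here $z$ and $z'$ are tangent vectors, meaning that each player's components sum to zero. In the coordinates above, the block of player $i$ is

$$g_i=\Big(\frac{\delta_{\alpha\beta}}{x_{i\alpha}}+\frac1{x_{i0}}\Big)_{\alpha,\beta=1}^{m_i}.$$

**Definition 1** ([11]). A finite game is *incompressible* if

$$\operatorname{div}v^\sharp:=\sum_i\frac1{\sqrt{\det g_i}}\sum_{\alpha=1}^{m_i}\frac{\partial}{\partial x_{i\alpha}}\Big(\sqrt{\det g_i}\;v^\sharp_{i\alpha}\Big)\tag{3}$$

vanishes on $\mathcal X^\circ$.

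### 4.2. The divergence of an exchange

If $z$ is a constant tangent vector and $f$ is a smooth function, the chain rule gives

$$\nabla\cdot(fz)=\partial_zf:=\frac{d}{dt}\Big|_{t=0}f(x+tz).\tag{4}$$

The replicator field is a sum of fields of this kind. Indeed, (RD) reads $v^\sharp_{i\beta}=\sum_\alpha x_{i\alpha}x_{i\beta}(v_{i\beta}-v_{i\alpha})$. Writing $e_{i\alpha}$ for the standard basis of $\prod_i\mathbb R^{\mathcal A_i}$, we get

$$v^\sharp=\sum_i\sum_{\alpha<\beta}(v_{i\beta}-v_{i\alpha})\,x_{i\alpha}x_{i\beta}\,(e_{i\beta}-e_{i\alpha}).\tag{5}$$

Each term exchanges probability between two actions of one player. Now let

$$P(x)=\prod_i\prod_{\alpha\in\mathcal A_i}x_{i\alpha}.$$

**Proposition 1.** *For every finite game and every $s\in\mathbb R$,*

$$\nabla\cdot\big(P^{s-1}v^\sharp\big)=s\,P^{s-1}H\qquad\text{on }\mathcal X^\circ.\tag{6}$$

*Proof.* Along $z=e_{i\beta}-e_{i\alpha}$, only $x_{i\alpha}$ and $x_{i\beta}$ vary. On such a line, $v_{i\beta}-v_{i\alpha}$ is constant, and $P^{s-1}x_{i\alpha}x_{i\beta}$ is a constant multiple of $(x_{i\alpha}x_{i\beta})^s$. Therefore

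$$\partial_z\big(P^{s-1}x_{i\alpha}x_{i\beta}\big)=s\,P^{s-1}(x_{i\alpha}-x_{i\beta}).$$

By (4) and (5), the left side of (6) equals $sP^{s-1}$ times

$$\sum_i\sum_{\alpha<\beta}(v_{i\beta}-v_{i\alpha})(x_{i\alpha}-x_{i\beta})=\sum_i\sum_{\alpha,\beta}x_{i\alpha}(v_{i\beta}-v_{i\alpha})=H.\qquad\blacksquare$$

## 5. Analysis and results

We number the theorems as in [11]. Their deductions from Proposition 1 are collected in Appendix B.

### 5.1. Harmonic games and the geometric decomposition

We begin with the two structural statements. Below, $\operatorname{grad}\phi$ is the tangent field satisfying $\langle\operatorname{grad}\phi,z\rangle_x=\partial_z\phi$ for all tangent $z$.

**Theorem 1.** *Any finite game is a sum $\Gamma_{\rm pot}+\Gamma_{\rm inc}$ of a potential game and an incompressible game, each unique up to strategic equivalence. If $\phi$ is a potential of $\Gamma_{\rm pot}$, then $v^\sharp-\operatorname{grad}\phi$ has zero Shahshahani divergence.*

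The next result, the first half of the main theorem, identifies the second summand.

**Theorem 2.** *In every finite game, $\operatorname{div}v^\sharp=H/2$. Consequently, the incompressible games are exactly the harmonic games.*

Together with the uniqueness in Theorem 1, this shows that the decomposition there agrees with that of Candogan et al. [4] up to strategic equivalence.

*Remark 5.1.* Formula (5) explains why a geometric condition matches a combinatorial one. Join two profiles $a=(\alpha;a_{-i})$ and $b=(\beta;a_{-i})$ with $\alpha<\beta$ by an edge, and set $W_{ab}=x_a\,x_{i\beta}\,(e_{i\beta}-e_{i\alpha})$. Expanding (5) over the opponents' actions and applying (4) gives

$$v^\sharp=\sum_{\text{edges }ab}\big[u_i(b)-u_i(a)\big]W_{ab},\qquad\nabla\cdot W_{ab}=x_a-x_b .$$

Thus $W_{ab}$ acts as a source at $a$ and a sink at $b$, like a unit flow along the edge. The divergence of $v^\sharp$ is the expected net outflow of the graph flow formed by the payoff differences. ⋄

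### 5.2. Dynamic consequences

Through Liouville's theorem, Proposition 1 becomes a statement about invariant measures.

**Proposition 2.** *Fix $s\neq0$. The flow of (RD) preserves $P^{s-1}dx$ if and only if the game is harmonic. This covers Lebesgue measure ($s=1$) and the Shahshahani volume ($s=1/2$).*

So, in a harmonic game, a uniformly distributed strategy profile stays uniformly distributed for all time. This does not conflict with the Euclidean example in [11, Appendix D.4], which replaces (RD) by the projection dynamics.

A ratio of two positive, continuous invariant densities is constant along orbits. This accounts for the following conservation law.

**Theorem 3.** *In an incompressible game, the strictly convex function $E=-\log P$ is constant along every interior trajectory of (EW)/(RD).*

The second half of the main theorem needs only the case $s=1$.

**Theorem 4.** *In a harmonic game, (EW)/(RD) is Poincaré recurrent: for Lebesgue-almost every $x(0)\in\mathcal X^\circ$, there are times $t_n\uparrow\infty$ with $x(t_n)\to x(0)$.*

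## 6. Concluding remarks

Giving each action its own exponent in Proposition 1 covers the weighted harmonic games of Abdou et al. [1]. They are exactly the games in which (RD) preserves a product of Dirichlet distributions (Appendix C). This extends the incompressibility method to non-uniform weights, a case where [12, footnote 1] saw no direct way to apply it.

Our argument relies on the form (5) of exponential weights. It proves the theorems of [11] in full, but it does not replace the proof in [12] for other follow-the-regularized-leader dynamics.

## Appendix A. Basic facts on volume-preserving flows

The next two theorems are classical; see, e.g., [3, §16]. Let $U\subseteq\mathbb R^d$ be open, and let $F$ be a smooth vector field on $U$ whose flow $\Theta_t\colon U\to U$ exists for all $t\in\mathbb R$.

**Liouville's theorem.** *For a smooth function $\rho>0$ on $U$, the flow preserves $\rho\,dx$ if and only if $\nabla\cdot(\rho F)=0$.*

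*Proof.* Let $J_t=\det D\Theta_t$. By the change of variables formula, invariance means that $(\rho\circ\Theta_t)J_t$ does not depend on $t$. Jacobi's formula gives $\dot J_t=((\nabla\cdot F)\circ\Theta_t)J_t$. Hence the time derivative of $(\rho\circ\Theta_t)J_t$ is $\big((\nabla\cdot(\rho F))\circ\Theta_t\big)J_t$. ∎

**Poincaré's theorem.** *If the flow preserves a finite Borel measure on $U$, then for almost every $x$ with respect to that measure there are integers $t_n\uparrow\infty$ with $\Theta_{t_n}(x)\to x$.*

*Proof.* Fix a set $B$ in a countable base of $U$ and an integer $k\ge1$. Let $W$ consist of those $x\in B$ with $\Theta_n(x)\notin B$ for all integers $n\ge k$. The sets $\Theta_{jk}(W)$, $j=0,1,\dots$, are disjoint and have equal measure, so $W$ is null. A point outside these countably many null sets returns to each of its neighborhoods at arbitrarily large integer times. ∎

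## Appendix B. Proofs on harmonic and incompressible games

### B.1. The equivalence

*Proof of Theorem 2.* Multiply row $\alpha$ of $g_i$ by $x_{i\alpha}$ for each $\alpha\ge1$. The result is $I+w\mathbf 1^\top$ with $w_\alpha=x_{i\alpha}/x_{i0}$, whose determinant is $1+\sum_{\alpha\ge1} w_\alpha=1/x_{i0}$. Hence

$$\prod_i\sqrt{\det g_i}=P^{-1/2}.\tag{7}$$

The factors with $j\ne i$ do not depend on $x_i$, so we may replace $\sqrt{\det g_i}$ by $P^{-1/2}$ in both places in (3). Proposition 1 with $s=1/2$ then gives

$$\operatorname{div}v^\sharp=P^{1/2}\,\nabla\cdot\big(P^{-1/2}v^\sharp\big)=H/2 .$$

The equivalence follows from (2). ∎

### B.2. Recurrence and conservation laws

*Proof of Theorem 4.* By (2) and Proposition 1 with $s=1$, we have $\nabla\cdot v^\sharp=0$. By Liouville's theorem, the flow preserves Lebesgue measure on $\mathcal X^\circ$. This set is bounded, so Poincaré's theorem applies. ∎

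This completes the proof of the main theorem. The rest of the appendix treats the accompanying statements.

*Proof of Proposition 2.* By Liouville's theorem and (6), the measure $P^{s-1}dx$ is invariant exactly when $sH=0$ on $\mathcal X^\circ$. Now apply (2). By (7), the Shahshahani volume is $P^{-1/2}dx$. ∎

*Proof of Theorem 3.* Along (RD), we have $\dot E=-\sum_{i,\alpha}\dot x_{i\alpha}/x_{i\alpha}=-H$, which vanishes by Theorem 2. Strict convexity follows from that of $-\log$. ∎

### B.3. The decomposition

The following is the graph Laplacian argument behind the decomposition in [4].

*Proof of Theorem 1.* For $\phi\colon\mathcal A\to\mathbb R$, define

$$L\phi(a)=\sum_i\sum_{\beta\in\mathcal A_i}\big[\phi(\beta;a_{-i})-\phi(a)\big].$$

This is the function (1), on pure profiles, of any game with potential $\phi$.

Suppose that $L\phi=0$. At a maximizer of $\phi$ all terms of the sum are nonpositive, so they all vanish, and every unilateral deviation leads to another maximizer. Any two profiles are linked by a sequence of unilateral deviations, so $\phi$ is constant. Thus $\ker L$ consists of the constants, and $L$ has rank $|\mathcal A|-1$.

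In every game $\sum_aH(a)=0$, because each deviation cancels with its reverse. The image of $L$ therefore lies in the hyperplane of functions with sum zero, and equals it by dimension. So, for the given game $\Gamma$, the equation $L\phi=H$ has a solution, unique up to an additive constant.

Now let $\Gamma_{\rm pot}$ be any game with potential $\phi$. Since (1) is linear in the payoffs, Theorem 2 shows that $\Gamma-\Gamma_{\rm pot}$ is incompressible exactly when $L\phi=H$. This proves existence. It also determines the unilateral payoff differences of both summands, which proves uniqueness.

Finally, the replicator field of $\Gamma_{\rm pot}$ has components $x_{i\alpha}[\phi(\alpha;x_{-i})-\phi(x)]$. Its Shahshahani product with a tangent vector $z$ is $\sum_{i,\alpha}z_{i\alpha}\phi(\alpha;x_{-i})=\partial_z\phi$, so this field is $\operatorname{grad}\phi$. By linearity, $v^\sharp-\operatorname{grad}\phi$ is the replicator field of $\Gamma_{\rm inc}$, which has zero Shahshahani divergence. ∎

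## Appendix C. Weighted harmonic games

Given weights $\mu_{i\alpha}>0$, set

$$H_\mu=\sum_i\sum_\beta\mu_{i\beta}\,(v_{i\beta}-u_i),\qquad\rho_\mu=\prod_i\prod_\alpha x_{i\alpha}^{\mu_{i\alpha}-1}.$$

A game is *$\mu$-harmonic* if $H_\mu$ vanishes on $\mathcal A$ [1, 12]. The measure $\rho_\mu\,dx$ is finite: up to normalization, it is the product of the Dirichlet distributions with parameters $\mu_i$. The recurrence assertion below is due to [12].

**Proposition C.1.** *A finite game is $\mu$-harmonic if and only if (RD) preserves $\rho_\mu\,dx$. In that case, (RD) is Poincaré recurrent.*

*Proof.* Along $e_{i\beta}-e_{i\alpha}$, the function $\rho_\mu x_{i\alpha}x_{i\beta}$ is a constant multiple of $x_{i\alpha}^{\mu_{i\alpha}}x_{i\beta}^{\mu_{i\beta}}$. Its derivative in that direction is therefore $\rho_\mu\,(\mu_{i\beta}x_{i\alpha}-\mu_{i\alpha}x_{i\beta})$. By (4) and (5),

$$\nabla\cdot(\rho_\mu v^\sharp)=\rho_\mu\sum_i\sum_{\alpha,\beta}\mu_{i\beta}\,x_{i\alpha}(v_{i\beta}-v_{i\alpha})=\rho_\mu H_\mu .$$

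As in (2), $H_\mu$ vanishes on $\mathcal X^\circ$ exactly when it vanishes on $\mathcal A$, so Liouville's theorem gives the equivalence. The measure $\rho_\mu\,dx$ is finite and has the same null sets as $dx$, so Poincaré's theorem gives recurrence. ∎
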